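\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Maximum Likelihood in Restricted Boltzmann Machines:\\ Global Optima and the BBP Threshold}
\author{Claude}
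\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricted Boltzmann Machines (RBMs) are trained by maximizing a non-concave likelihood. For spiked covariance data in high dimension, Xu, Krzakala and Zdeborov\'a described the stationary points reached by message passing, assuming that it converges. They identified the global optimum for one hidden unit and one spike under a replicon condition. Here we study the global optimum for any fixed numbers of hidden units and spikes, with neither assumption. For a class of hidden priors that includes binary units, we prove that the maximum likelihood weights correlate with the signal if and only if the signal-to-noise ratio is strictly above the BBP threshold. When there are at least as many Rademacher spikes of maximal strength as hidden units, we prove that an asymptotically optimal RBM assigns one spike to each unit, as those authors conjectured. Replica symmetry is broken at the threshold. Its location follows from an exact marginal stability identity, which we deduce from a new functional inequality.
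\end{abstract}

\section{Introduction}
The Restricted Boltzmann Machine \cite{Hin02} is a two-layer generative model fitted by maximum likelihood. A first test for such a model is whether it finds a low-rank signal hidden in noise. In the spiked covariance model \cite{Joh01}, with $n\approx\alpha d$ samples in dimension $d$, principal component analysis succeeds exactly above the BBP threshold $\alpha\lambda_{\max}^4=1$ \cite{BBP05}.

Xu, Krzakala and Zdeborov\'a \cite{XKZ25} studied this question for RBMs with $k$ hidden units and $r$ spikes. Their Theorem 4 characterizes the stationary points found by an Approximate Message Passing (AMP) algorithm, provided that it converges. Their Theorem 7 treats the global optimum when $k=r=1$ and a replicon stability condition holds. They conjecture that for larger $k$ the optimum is a stationary point at which different units follow different spikes. They also obtain the BBP threshold by linearizing AMP around zero weights.

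This linearization does not determine the threshold of the maximum likelihood estimator. Even on pure noise the maximizer overfits and has norm of order one, so it lies in the non-linear regime. We show that it also lies outside the replica-symmetric regime, and that its threshold is nevertheless the BBP one.

\paragraph{Main results ---} We prove the following for every $\alpha>0$, with no convergence or stability assumption.
\begin{itemize}
\item[i)] For all $k$ and $r$, the global maximizers of the likelihood achieve weak recovery if and only if $\alpha\lambda_{\max}^4>1$ (Theorem \ref{th:bbp}). To our knowledge this was open even for $k=r=1$.
\item[ii)] If there are at least $k$ Rademacher spikes of maximal strength, we determine the limit of the maximal log-likelihood. Above the threshold it is asymptotically attained with diagonal overlap matrices, and every optimal unit selects exactly one spike (Theorem \ref{th:diag}).
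\item[iii)] Without signal, the order parameter has infinitely many levels of replica symmetry breaking and is exactly marginal at the origin (Theorem \ref{th:marg}). Moreover, independent random fields produce orthogonal maximizers (Theorem \ref{th:chaos}). These two facts yield i) and ii).
\end{itemize}

\paragraph{Related works ---}
Global optima of non-convex empirical risks are characterized in replica-symmetric regimes in \cite{VDGK25,XKZ25,MS26}. Beyond these regimes, one hidden unit is a spherical perceptron. Its ground state functional was predicted in the form used here in \cite{MZ24,MZ26}. Its free energy was determined in \cite{Ope26}; see \cite[Section 1.2]{CM26} for other proofs and for an extension to random activations. We claim no novelty for this formula. We derive the version that we need from the general theorem of \cite{BCHIM26}. Our contributions are the analysis of the variational problem and the passage to several units.

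The link between marginal stability and a ferromagnetic threshold goes back to Toulouse \cite{Tou80} for the Sherrington--Kirkpatrick (SK) model; see \cite{JMR16} for the corresponding prediction in $\mathbb Z_2$ synchronization. Full replica symmetry breaking in the SK model was proved by Lopatto \cite{Lop26}, and at zero temperature in \cite{Che26}. The argument closest to ours is due to Pei \cite{Pei26}. In a study of the ferromagnetic boundary, Pei excludes a gap at the origin in the SK model through the convexity of $\Gamma(t)/t$, with $\Gamma$ as in Appendix \ref{app:var}. For the RBM this convexity does not suffice, because $\Gamma(t)/t$ must be compared with a convex curve instead of a constant. We prove the stronger property that $t/\Gamma(t)$ is strictly concave wherever it decreases.

The link between chaos and multiple optima is due to Chatterjee \cite{Cha14}, and chaos in the external field was studied for $p$-spin models in \cite{CP13}. Our proof of Theorem \ref{th:chaos} uses Subag's idea that many orthogonal replicas give uniform concentration \cite{Sub18,CPS18}.

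\section{Settings}
We consider the RBM without biases, as in \cite[Section 5]{XKZ25}. We absorb the factor $1/\sqrt d$ into the weights $\bW=(\bw_1,\dots,\bw_k)\in\R^{d\times k}$, so that the joint law of the visible and hidden units is proportional to $e^{\boldsymbol v^\top\bW\boldsymbol h}\,\rd P_v^{\otimes d}(\boldsymbol v)\,\rd P_h^{\otimes k}(\boldsymbol h)$. Set
\[
\eta(x):=\log\int e^{hx}\rd P_h(h),\qquad \rho(Q):=\log\int e^{Qh^2/2}\rd P_h(h).
\]
\begin{assumption}\label{as:h}
$P_h\ne\delta_0$ is symmetric and supported in $[-1,1]$, and $\eta'''\le0$ on $[0,\infty)$.
\end{assumption}
The last condition is the GHS inequality \cite{EMN76}. It holds for $\pm1$ units, where $\eta=\log\cosh$, and for uniform units. The function $\eta$ is even, convex, nonnegative, unbounded and $1$-Lipschitz.

Throughout, $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and $k,r$ fixed. Limits of random quantities are in probability. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathsf N$ for an independent standard Gaussian variable.

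\section{The effective objective}
Given samples $\bx_1,\dots,\bx_n$, the objective of \cite{XKZ25} is
\[
\ell_d(\bW):=\frac1n\sum_{\mu=1}^n\sum_{a=1}^k\eta(\bx_\mu\cdot\bw_a)-\log\int e^{|\bW\boldsymbol h|^2/2}\rd P_h^{\otimes k}(\boldsymbol h).
\]
For standard Gaussian visible units, this is exactly the log-likelihood per sample, up to a constant. Remark \ref{rem:vis} treats bounded visible units. We call a random sequence $\hat\bW$ a \emph{near-maximizer} if $\max\ell_d-\ell_d(\hat\bW)\to0$.

The units interact only through a penalty on their overlaps. Let $\ell^1_d(\bw):=\frac1n\sum_\mu\eta(\bx_\mu\cdot\bw)-\rho(|\bw|^2)$. Then
\begin{equation}\label{eq:dec}
\ell_d(\bW)=\sum_{a=1}^k\ell_d^1(\bw_a)-\log\tilde\E\exp\Big(\sum_{a<b}(\bw_a\cdot\bw_b)h_ah_b\Big),
\end{equation}
where under $\tilde\E$ the $h_a$ are independent with the symmetric laws $\propto e^{|\bw_a|^2h^2/2}\rd P_h(h)$. The logarithm is a continuous function of $\bW^\top\bW$. By Jensen's inequality it is nonnegative, and it vanishes exactly when the $\bw_a$ are orthogonal.

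\section{Spiked covariance data}
The rows of the data matrix $\bX$ are
\[
\bx_\mu=\sum_{b=1}^r\lambda_bU^*_{\mu b}\bw_b^*+\bz_\mu,\qquad \lambda_{\max}=\lambda_1\ge\dots\ge\lambda_r\ge0 .
\]
The noise matrix $\bZ$, with rows $\bz_\mu$, has i.i.d.\ $\mathcal N(0,1)$ entries. The vectors $U^*_\mu\in\R^r$ are i.i.d.\ with law $P_u$, and the rows of $\sqrt d\,(\bw_1^*,\dots,\bw_r^*)$ are i.i.d.\ with law $P_w$. These three families are independent.
\begin{assumption}\label{as:data}
$P_u$ and $P_w$ have bounded support and second moment matrix $I_r$.
\end{assumption}
Assumptions \ref{as:h} and \ref{as:data} are in force from now on. We write $\Lambda=\mathrm{diag}(\lambda_b)$ and $U\sim P_u$. The overlap of a unit with the signal is $m(\bw):=(\bw\cdot\bw_b^*)_{b\le r}$.

\section{Main theorems}
\paragraph{Asymptotics of one hidden unit ---}
Let $\cC_Q$ be the set of continuous, concave, nonincreasing functions $L:[0,Q]\to[0,\infty)$. For $L\in\cC_Q$, let $\gamma:=-L'$ (right derivative) and $\nu:=\gamma(t)\rd t+L(Q)\delta_Q$, so that $L(t)=\nu([t,Q])$. For a convex Lipschitz function $\phi$, define
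\begin{equation}\label{eq:f}
f^\phi_L(t,x):=\sup_v\E\Big[\phi\Big(x+B_Q-B_t+\int_{[t,Q]}v\,\rd\nu\Big)-\frac12\int_{[t,Q]}v^2\rd\nu\Big],\qquad f_L:=f_L^\eta .
\end{equation}
Here $B$ is a Brownian motion and $v$ ranges over bounded progressively measurable processes. This is the control form \cite{AC15} of the Parisi PDE. For $m\in\R^r$ with $|m|^2\le Q$, set
\begin{equation}\label{eq:V}
V(Q,m):=\inf_{L\in\cC_Q}\Big\{\E f_L(0,\Lambda m\cdot U)+\frac1{2\alpha}\int_{|m|^2}^Q\frac{\rd t}{L(t)}\Big\},
\end{equation}
and
\[
\ell_*:=\max_{|m|^2\le Q}\{V(Q,m)-\rho(Q)\},\qquad \ell_0:=\max_{Q\ge0}\{V(Q,0)-\rho(Q)\}.
\]
The number $\ell_0$ does not depend on the signal.
\begin{proposition}\label{pr:one}
The function $V$ is continuous, both maxima are attained, and $\ell_0>0$. Moreover $\max\ell^1_d\to\ell_*$, and
$\ell^1_d(\bw)\le V(|\bw|^2,m(\bw))-\rho(|\bw|^2)+o(1)$ uniformly on bounded sets.\footnote{In this bound and in all proofs, the $\bw_b^*$ are replaced by their orthonormalization. By Assumption \ref{as:data}, this changes $\ell_d$ and $m(\cdot)$ by $o(1)$ uniformly on bounded sets.}
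\end{proposition}
The proof is in Appendix \ref{app:gs}.

\paragraph{The weak recovery threshold ---} Our main result is the following.
\begin{theorem}\label{th:bbp}
Let $k,r\ge1$ and $\alpha>0$.
\begin{itemize}
\item[(i)] If $\alpha\lambda_{\max}^4\le1$, then $\max\ell_d\to k\ell_0$, and every near-maximizer satisfies $m(\hat\bw_a)\to0$ for all $a\le k$.
\item[(ii)] If $\alpha\lambda_{\max}^4>1$, there is $\delta>0$ such that, with probability tending to one, $\max\ell_d\ge k\ell_0+2\delta$ and every $\bW$ with $\ell_d(\bW)\ge\max\ell_d-\delta$ satisfies
\[
\max_a|m(\bw_a)|\ge\delta,\qquad\max_a|\bw_a|\le1/\delta .
\]
\end{itemize}
\end{theorem}
Thus the maximal likelihood leaves its pure-noise value at the same point where the weights begin to correlate with the signal. This point does not depend on the priors, nor on whether the RBM is over- or underparameterized. The proof is in Appendix \ref{app:main}.

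\begin{remark}\label{rem:vis}
Let $P_v$ be bounded, centered and of unit variance, as in \cite{XKZ25}. For any large constant $R$, Theorem \ref{th:bbp} also holds for the exact likelihood maximized over the delocalized weights $\{|\bw_a|\le R,\ \max_i|w_{ia}|\le d^{-1/4}\text{ for all }a\}$. See Appendix \ref{app:main}.
\end{remark}

\paragraph{The global optimum with several hidden units ---}
Spikes of equal strength cannot be separated by singular value decomposition. The likelihood separates them at every signal-to-noise ratio above the threshold. Let $e_1,\dots,e_r$ be the standard basis of $\R^r$.
\begin{theorem}\label{th:diag}
Suppose that $P_u$ is uniform on $\{\pm1\}^r$, $k\le r$, and $\lambda_1=\dots=\lambda_k>\alpha^{-1/4}$. Let $\mathcal M$ be the set of maximizers $(Q_*,m_*)$ of $V(Q,me_1)-\rho(Q)$ over $0\le m\le\sqrt Q$. Then $\mathcal M$ is compact, $m_*>0$ on $\mathcal M$, and:
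\begin{itemize}
\item[(i)] $\max\ell_d\to k\ell_*$, and $\ell_*$ is the same as in the model with a single spike of strength $\lambda_1$.
\item[(ii)] For each $(Q_*,m_*)\in\mathcal M$, there is a near-maximizer with $\hat\bW^\top\hat\bW\to Q_*I_k$ and $m(\hat\bw_a)\to m_*e_a$ for all $a\le k$.
\item[(iii)] For every near-maximizer, $\hat\bw_a\cdot\hat\bw_{a'}\to0$ for $a\ne a'$, and the distance from each $(|\hat\bw_a|^2,m(\hat\bw_a))$ to $\{(Q_*,\pm m_*e_b):(Q_*,m_*)\in\mathcal M,\ \lambda_b=\lambda_1\}$ tends to zero.
\end{itemize}
\end{theorem}
For these data, part (ii) establishes the diagonal structure conjectured after \cite[Corollary 1]{XKZ25}. We do not show that every maximizer uses $k$ distinct spikes, nor that AMP finds a maximizer. For general data we only prove that $\max\ell_d$ lies asymptotically between $\ell_*+(k-1)\ell_0$ and $k\ell_*$. The proof is in Appendix \ref{app:main}.

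\paragraph{Marginal stability ---}
The threshold comes from the following identity, proved in Appendix \ref{app:marg}.
\begin{theorem}\label{th:marg}
Let $Q>0$, and let $L$ be the unique minimizer in \eqref{eq:V} for $m=0$. Then $L$ is not affine on any interval $[0,q]$ with $q>0$, and
\begin{equation}\label{eq:marg}
\sqrt\alpha\,L(0)\,\partial_x^2f_L(0,0)=1 .
\end{equation}
Moreover, for $0<|m|^2\le Q$,
\begin{equation}\label{eq:exp}
V(Q,m)-V(Q,0)<\frac{\sqrt\alpha\,|\Lambda m|^2-|m|^2}{2\alpha L(0)},
\end{equation}
and the two sides differ by $o(|m|^2)$ as $m\to0$.
\end{theorem}
The replica-symmetric formula is \eqref{eq:V} restricted to constant $L$. By Theorem \ref{th:marg} and Lemma \ref{le:opt} below, its value at $m=0$ already gives a log-likelihood strictly above $\ell_0$. On the other hand, $\ell_*$ is continuous in $\Lambda$ and equals $\ell_0$ up to the threshold. The replica-symmetric formula therefore fails below, at, and slightly above the threshold.

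\paragraph{Orthogonal maximizers ---}
To use \eqref{eq:dec}, we need good single units that are nearly orthogonal. They are provided by the next result, proved in Appendix \ref{app:chaos}. For $\by\in\R^n$, write $H_{\by}(\bw):=\frac1n\sum_\mu\eta(y_\mu+\bz_\mu\cdot\bw)$.
\begin{theorem}\label{th:chaos}
Let $Q,\tau>0$ and $Y=Y_0+\tau\mathsf N$, with $Y_0$ bounded and symmetric. Let $\by$ be independent of $\bZ$, with i.i.d.\ entries distributed as $Y$. If $\bw=\bw(\bZ,\by)$ is a measurable maximizer of $H_{\by}$ on $\{|\bw|^2=Q\}$, then
\[
\big\|\E[\bw\bw^\top\mid\bZ]\big\|\to0 .
\]
\end{theorem}

\appendix
\section{The variational problem}\label{app:var}
This appendix adapts standard arguments for Parisi functionals \cite{AC15,CHL18}. For $c\ge0$, let
\[
\phi^{[c]}(x):=\sup_b\{\phi(x+cb)-cb^2/2\},
\]
so that $(\phi^{[c]})^{[c']}=\phi^{[c+c']}$ and $f_L^\phi(Q,\cdot)=\phi^{[L(Q)]}$. Convergence in $\cC_Q$ means pointwise convergence on $[0,Q)$. Since $\gamma(T)\le L(0)/(Q-T)$, every sequence with $L(0)$ bounded has a convergent subsequence, and $L_j\to L$ implies $\gamma_j\to\gamma$ in $L^1[0,T]$ for $T<Q$. We call $L$ \emph{simple} if it is piecewise affine and $L(Q)=0$. By linear interpolation, every $L$ is a limit of simple functions $L_j\le L$.

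\begin{lemma}\label{le:f}
Let $T<Q$.
\begin{itemize}
\item[(a)] $f_L^\phi(t,x)$ is convex in $(L,x)$, has the same Lipschitz bound in $x$ as $\phi$, and is at least $\phi^{[L(t)]}(x)$. It tends to $f_L^\phi(Q,x)$ uniformly as $t\uparrow Q$. If $L_j\to L$, then $f^\phi_{L_j}\to f_L^\phi$ uniformly on $[0,T]\times\R$.
\item[(b)] On $[0,T]\times\R$, all $x$-derivatives of $f=f_L$ of positive order are bounded and continuous, and they converge uniformly when $L_j\to L$. For almost every $t$,
\begin{equation}\label{eq:pde}
\partial_tf+\tfrac12\partial_x^2f+\tfrac12\gamma(t)(\partial_xf)^2=0 .
\end{equation}
\item[(c)] Write $u,C,D$ for the first three $x$-derivatives of $f$. Then $f(t,\cdot)$ is even, and for $t<Q$ and $x>0$ we have $0<u\le1$, $C\ge0$ and $D\le0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Convexity and the Lipschitz bound are read from \eqref{eq:f}. The lower bound follows from constant controls and Jensen's inequality. If $\phi$ is $K$-Lipschitz, truncating $v$ to $[-K,K]$ can only increase the payoff. Replacing $B_Q$ by $B_T$ changes the value by at most $K\sqrt{Q-T}$. After this replacement, the optimization over $[T,Q]$ is deterministic and produces the terminal payoff $\phi^{[L(T)]}$ at time $T$. This gives the limit as $t\uparrow Q$. It also gives, for $t\le T$,
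\[
|f^\phi_{L_j}-f^\phi_L|(t,x)\le2K\sqrt{Q-T}+\tfrac32K^2\Big(|L_j(T)-L(T)|+\int_0^T|\gamma_j-\gamma|\Big).
\]
Let $j\to\infty$ and then $T\uparrow Q$.

(b) For simple $L$, the Cole--Hopf transformation solves \eqref{eq:pde} with terminal value $\eta$, with bounded $x$-derivatives up to time $Q$. By It\^o's formula this solution equals \eqref{eq:f}, and the optimal control is the feedback $u$. The function $u$ is bounded by one and solves $\partial_tu+\frac12\partial_x^2u+\gamma u\partial_xu=0$. Interior parabolic estimates therefore bound each of its $x$-derivatives on $[0,T]\times\R$ in terms of $L(0)$ and $Q-T$ only. Approximation by simple functions, part (a) and interpolation between derivatives give (b).

(c) For simple $L$, the function $D$ is bounded and solves $\partial_tD+\frac12\partial_x^2D+\gamma u\partial_xD+3\gamma CD=0$. It vanishes at $x=0$ and is nonpositive on $\{t=Q,\ x>0\}$. The maximum principle gives $D\le0$ for $x>0$, and this passes to the limit. Thus $u$ is concave and nondecreasing on $[0,\infty)$. It is not identically zero because $f\ge\eta$, so it is positive for $x>0$.
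\end{proof}

For an integrable random variable $Y$, define
\[
\cP_Y(L):=\E f_L(0,Y)+\frac1{2\alpha}\int_0^Q\frac{\rd t}{L(t)} .
\]
Let $\rd X_t=\gamma(t)u(t,X_t)\rd t+\rd B_t$, with $X_0=Y$ independent of $B$. By It\^o's formula, $u(t,X_t)$ is a martingale, and $\Gamma(t)=\Gamma_L(t):=\E u(t,X_t)^2$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma'(t)=\E\,C(t,X_t)^2,\qquad\Gamma''(t)=\E\big[(D^2-2\gamma C^3)(t,X_t)\big],
\end{equation}
the second identity holding where $\gamma$ is continuous. Set $\Gamma(Q):=\Gamma(Q-)$. If $L_j\to L$, Lemma \ref{le:f}(b) and Gronwall's lemma give $\Gamma_{L_j}\to\Gamma_L$ on $[0,Q)$. By monotonicity, $\liminf\Gamma_{L_j}(Q)\ge\Gamma_L(Q)$. Finally, let
\[
G(t):=\Gamma(t)-\frac1\alpha\int_0^t\frac{\rd s}{L(s)^2},\qquad J(t):=\int_t^QG(s)\,\rd s .
\]
We write $\rd\gamma$ for the measure on $[0,Q)$ with distribution function $\gamma$. It has an atom of mass $\gamma(0)$ at $0$.

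\begin{lemma}\label{le:opt}
For $Q>0$, $\cP_Y$ has a unique minimizer $L$, and every minimizing sequence converges to it. At $L$, the function $G$ is continuous on $[0,Q]$, $J\ge0$, and $J=0$ on $\operatorname{supp}\rd\gamma$. If $[0,q]$ is the maximal initial interval on which $L$ is affine and $q>0$, then $G(q)=J(q)=0$.
\end{lemma}
\begin{proof}
We have $\cP_Y(L)\ge\eta^{[L(0)]}(0)$, which diverges as $L(0)\to\infty$. The first claim then follows from compactness, Lemma \ref{le:f}(a), Fatou's lemma and the strict convexity of $\int1/L$.

Next we show that
\begin{equation}\label{eq:sub}
\E f_{L_2}(0,Y)-\E f_{L_1}(0,Y)\ge\frac12\int\Gamma_{L_1}\,\rd(\nu_2-\nu_1)\qquad\text{if }L_2(Q)\ge L_1(Q).
\end{equation}
If $L_1$ is simple, use its optimal control $v_t=u(t,X_t)$ in the problem for $L_2$. By convexity,
\[
\eta\Big(X_Q+\int v\,\rd(\nu_2-\nu_1)\Big)\ge\eta(X_Q)+v_Q\int v\,\rd(\nu_2-\nu_1),
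\]
and $\E v_Qv_t=\Gamma_{L_1}(t)$ gives \eqref{eq:sub}. In general, take simple $L^j\le L_1$ converging to $L_1$. Since $\Gamma_{L^j}$ is nonnegative and nondecreasing, $\int\Gamma_{L^j}\rd\nu^j\le\int\Gamma_{L^j}\rd\nu_1$. We can then pass to the limit, because $\nu_2-\nu_1$ has nonnegative mass at $Q$.

Let $L_2=L$ be the minimizer. First take $L_1(s)=L(s)+\epsilon(Q-\max(s,t))$. Combining $\cP_Y(L_1)\ge\cP_Y(L)$ with \eqref{eq:sub} and letting $\epsilon\downarrow0$ gives
\[
\int_t^Q\Gamma\ge\frac1\alpha\int_0^Q\frac{Q-\max(s,t)}{L(s)^2}\rd s,
\]
which is $J(t)\ge0$. The limit $G(Q)$ exists in $[-\infty,1]$, so $J\ge0$ forces $G(Q)\ge0$.

Next take $L_1=(1-\epsilon)L$. In the same way, $\int\Gamma\rd\nu\le\alpha^{-1}\int_0^Q1/L$. By Fubini's theorem this reads
\[
0\ge\int G\,\rd\nu=L(Q)G(Q)+\int J\,\rd\gamma .
\]
Hence $J=0$ on $\operatorname{supp}\rd\gamma$ and $L(Q)G(Q)=0$. If $q<Q$, then $q\in\operatorname{supp}\rd\gamma$ is an interior minimum of $J$, so $G(q)=0$. If $q=Q$, then $L$ is affine and $\int1/L<\infty$, so $L(Q)>0$ and again $G(q)=0$.
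\end{proof}

\section{The ground state of one unit}\label{app:gs}
\subsection{Two results from the literature}
In this subsection and the next, $p$ and $q$ denote bounded nondecreasing right-continuous paths $[0,1)\to[0,\infty)$. We write $\langle p,q\rangle=\int_0^1pq$, and $\zeta_q$ for the distribution function of $q$ under Lebesgue measure. Let $\mu$ be a finite measure on $[-R,R]$ and $T\ge q(1-)$. Let $\Psi_\mu(q)$ be the value at $(0,0)$ of \eqref{eq:f} on $[0,T]$, with $\nu=\zeta_q(t)\rd t$ and $\phi(x)=\log\int e^{sx-Ts^2/2}\rd\mu(s)$. This is the usual one-spin cascade free energy. It does not depend on $T$ and is $R^2/2$-Lipschitz in $q\in L^1$. For a probability measure $\pi$, set
\[
A_\pi(q):=\inf_{h\text{ bounded}}\Big\{\Psi_{e^h\pi}(q)-\int h\,\rd\pi\Big\},\qquad A_\pi^*(p):=\sup_q\big\{A_\pi(q)+\tfrac12\langle p,q\rangle\big\}.
\]
Split $\{1,\dots,n\}$ into finitely many blocks of sizes $n_j$, $j\ge1$, with $n_j/d\to\alpha_j>0$. Let $\bw\in\R^d$ and $\bs\in\R^n$ have uniformly bounded entries. Suppose that the empirical measures of $\bw$ and of the blocks of $\bs$ converge to $\pi_0$ and $\pi_j$. Let $\mathrm{Av}$ denote the average over permutations of the entries of $\bw$ and of each block of $\bs$.

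\medskip\noindent\textbf{(F1)} The Hopf formula at prescribed empirical measures \cite[Theorem 2.4, the multi-species form of Theorem 1.1]{BCHIM26} gives, with our signs and normalization,
\begin{equation}\label{eq:hopf}
\frac1d\E\log\mathrm{Av}\exp\Big(\frac{\bs^\top\bZ\bw}{\sqrt d}-\frac{|\bs|^2|\bw|^2}{2d}\Big)\to\inf_{p_0,(p_j)}\Big\{A_{\pi_0}^*(p_0)+\sum_j\alpha_j\big[A^*_{\pi_j}(p_j)-\tfrac12\langle p_0,p_j\rangle\big]\Big\}.
\end{equation}
In the notation of that paper, $A_\pi(q)=-\varphi^\pi(q/2)$. The same result at zero interaction gives
\begin{equation}\label{eq:bi}
A_\pi(q)=\inf_p\big\{A_\pi^*(p)-\tfrac12\langle p,q\rangle\big\}
\end{equation}
and, for a step path $q$,
\begin{equation}\label{eq:casc}
\frac1d\E\log\sum_\omega v_\omega\,\mathrm{Av}\exp\big(\bw\cdot\bg_\omega-q_K|\bw|^2/2\big)\to A_{\pi_0}(q).
\end{equation}
Here $q=q_l$ on $[\zeta_l,\zeta_{l+1})$ with $0=\zeta_0<\dots<\zeta_{K+1}=1$, and $(v_\omega)$ is the Poisson--Dirichlet cascade with parameters $\zeta_1,\dots,\zeta_K$. The coordinates of $\bg_\omega$ are independent centered Gaussian processes with covariance $q_{\omega\wedge\omega'}$.

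\medskip\noindent\textbf{(F2)} If $\mathrm{Av}$ in \eqref{eq:casc} is replaced by the uniform measure on $\{|\bw|^2=d\}$, the limit is $A_\circ(q)=\frac12\min_{b_0>0}\mathcal T(b_0)$ \cite[Section 3]{Tal06}, where $b_l:=b_{l-1}+\zeta_l(q_l-q_{l-1})$ and
\[
\mathcal T(b_0):=b_K-1-\log b_K-q_K+\frac{q_0}{b_0}+\sum_{l=1}^K\frac1{\zeta_l}\log\frac{b_l}{b_{l-1}} .
\]

\subsection{The spherical formula}
For a step path $p$ with values in $[0,1)$, let $S(p):=\frac12\int_0^1\big[(\int_t^1\zeta_p)^{-1}-(1-t)^{-1}\big]\rd t$. Infima involving $S$ are over such paths.

\begin{lemma}\label{le:sph}
Let the $\mu_j$ be finitely supported measures and $\Theta_j(x):=\log\int e^{sx-s^2/2}\rd\mu_j(s)$. With $j(i)$ the block of $i$, and $\rd\bw$ the uniform probability measure on the unit sphere,
\[
\frac1d\E\log\int\exp\Big(\sum_{i=1}^n\Theta_{j(i)}(\bz_i\cdot\bw)\Big)\rd\bw\to\inf_p\Big\{S(p)+\sum_j\alpha_j\Psi_{\mu_j}(p)\Big\}.
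\]
\end{lemma}
\begin{proof}
\emph{Step 1.} We show that
\begin{equation}\label{eq:CS}
A_\circ(q)=\inf_p\{S(p)-\tfrac12\langle p,q\rangle\}.
\end{equation}
Write $p$ and $q$ on a common partition. Put $c_K=1-p_K$ and $c_{l-1}=c_l+\zeta_l(p_l-p_{l-1})$, so that $2S(p)=\log c_K+p_0/c_0+\sum_{l\ge1}\zeta_l^{-1}\log(c_{l-1}/c_l)$. For $b_0=1/c_0$, summation by parts gives
\[
2S(p)-\langle p,q\rangle-\mathcal T(b_0)=\sum_{l=1}^K\big(\zeta_l^{-1}-\zeta_{l+1}^{-1}\big)\big(b_lc_l-1-\log(b_lc_l)\big)\ge0 .
\]
Conversely, let $b_0$ minimize $\mathcal T$ and define $p$ by $c_l=1/b_l$. This path is nondecreasing with $p_K<1$, and $\mathcal T'(b_0)=0$ reads $p_0=q_0/b_0^2\ge0$. It gives equality. We use \eqref{eq:CS} to extend $A_\circ$ continuously to all paths.

\emph{Step 2.} Take $|\bw|^2=d$, with $\pi_0$ at $W_2$-distance less than $\epsilon$ from $\mathcal N(0,1)$. We claim that replacing the average over $\bw$ by the spherical average changes \eqref{eq:hopf} and \eqref{eq:casc} by $O(\epsilon)+o(1)$.

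The points of the sphere within $\epsilon\sqrt d$ of a permutation of $\bw$ form a set of measure $1-o(1)$. By rotation invariance, its expected Gibbs mass equals its measure, so we may restrict the spherical integral to it. This set is a union of permutation orbits, each within $\epsilon\sqrt d$ of the orbit of $\bw$. Moving to the orbit of $\bw$ changes the exponent by $O(\epsilon\sqrt d\|\bZ\|)$ in \eqref{eq:hopf}, and by at most $\epsilon\sqrt d|\bg_\omega|$ in \eqref{eq:casc}. Both changes cost $O(\epsilon)$. For the second, the free energy is convex in the coefficient of $\sqrt d|\bg_\omega|$, and by Jensen's inequality it is bounded when that coefficient lies in $[-1,1]$. This proves the claim.

Consequently $A_{\pi_0}\to A_\circ$ on step paths as $\epsilon\to0$. These functions are $\frac12$-Lipschitz in $L^1$, by Gaussian interpolation in \eqref{eq:casc} with $|\bw|^2=d$. The convergence is therefore uniform on uniformly bounded sets of paths, which are precompact in $L^1$.

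By \eqref{eq:bi}, the right side of \eqref{eq:hopf} equals $\inf_{(p_j)}\{A_{\pi_0}(\sum\alpha_jp_j)+\sum\alpha_jA^*_{\pi_j}(p_j)\}$. If the $\pi_j$, $j\ge1$, are supported in $[-R,R]$, only paths $p_j\le R^2$ give a finite value. We may thus replace $A_{\pi_0}$ by $A_\circ$ in the limit. Applying \eqref{eq:CS} and then \eqref{eq:bi}, the spherical version of \eqref{eq:hopf} has limit $\inf_p\{S(p)+\sum\alpha_jA_{\pi_j}(p)\}$.

\emph{Step 3.} Integrate $\bs$ against the $\mu_j$. There are polynomially many empirical measures. By Gaussian concentration and Stirling's formula, the limit in the lemma is
\[
\sup_{(\pi_j)}\inf_p\Big\{S(p)+\sum_j\alpha_j\big[A_{\pi_j}(p)-\mathrm{KL}(\pi_j|\mu_j)\big]\Big\}.
\]
The bracket equals $\inf_h\{\Psi_{e^h\mu_j}(p)-\int h\,\rd\pi_j\}$. It is concave and upper semicontinuous in $\pi_j$, which ranges over a simplex. It is convex in $\zeta_p$, because \eqref{eq:f} with $T=1$ shows that $\Psi_{e^h\mu_j}(p)$ is jointly convex in $(h,\zeta_p)$. The function $S$ is also convex in $\zeta_p$. By Ky Fan's minimax theorem we may exchange the supremum and the infimum. By convex duality in $h$, the supremum of the bracket over $\pi_j$ is $\Psi_{\mu_j}(p)$.
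\end{proof}

\begin{lemma}\label{le:gs}
Let $Q>0$ and let $\phi$ be convex and Lipschitz. Let $(y_\mu,b_\mu)_{\mu\le n}$ be deterministic, with $|b_\mu|\le1$ and empirical law converging in $W_1$ to the law of $(Y,b)$. Put
\[
M_d:=\max_{|\bw|^2=Q}\frac1n\sum_\mu\big[\phi(y_\mu+\bz_\mu\cdot\bw)-b_\mu\bz_\mu\cdot\bw\big].
\]
Then $M_d-\E M_d\to0$, and for every $L\in\cC_Q$,
\[
\limsup\E M_d\le\E\Big[f_L^\phi\big(0,Y-bL(0)\big)+\tfrac12b^2L(0)\Big]+\frac1{2\alpha}\int_0^Q\frac{\rd t}{L(t)} .
\]
If $\phi=\eta$ and all $b_\mu=0$, then $M_d\to\min\cP_Y$.
\end{lemma}
\begin{proof}
The first claim is Gaussian concentration. Since $\|\bZ\|=O(\sqrt n)$, rounding reduces the others to the case where $(y_\mu,b_\mu)$ takes finitely many values $(y_j,b_j)$. Let $\phi_j(x)=\phi(y_j+x)-b_jx$. Shifting the control by $b_j$ gives $f_L^{\phi_j}(0,0)=f^\phi_L(0,y_j-b_jL(0))+b_j^2L(0)/2$.

Each $\phi_j$ lies between two maxima of finitely many affine functions that differ by $\epsilon(1+|x|)$. Using either of them changes $\E M_d$ by $O(\epsilon)$. For such a maximum $\tilde\phi_j$ and $\beta>0$, the function $\beta\tilde\phi_j(\sqrt Q\,\cdot)$ is within $O(1)$ of a function $\Theta_j$ as in Lemma \ref{le:sph}, uniformly in $\beta$. Integrating over a cap of radius $1/\beta$ shows that the logarithm of the partition function, divided by $\beta n$, is within $O(\log\beta/\beta)$ of the maximum.

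Set $L(t)=\beta\int_t^Q\zeta_p(s/Q)\rd s$. Since $f^\phi_L$ is monotone in $\phi$, Lemma \ref{le:sph} shows that all limit points of $\E M_d$ lie between the lower and upper limits, as $\beta\to\infty$, of
\begin{equation}\label{eq:beta}
\inf_L\Big\{\sum_j\frac{\alpha_j}\alpha f_L^{\phi_j}(0,0)+\frac1{2\alpha}\int_0^Q\Big(\frac1{L(t)}-\frac1{\beta(Q-t)}\Big)\rd t\Big\}.
\end{equation}
The infimum is over simple $L$ with final slope $-\beta$, so the integrand is nonnegative.

For the upper bound, let $L$ be piecewise affine with $L(Q)>0$. Insert $\min(L(t),\beta(Q-t))$ in \eqref{eq:beta} and use Lemma \ref{le:f}(a). A general $L$ is approximated by interpolants of $L+\epsilon$. For the lower bound with $\phi=\eta$ and $b=0$, near-minimizers of \eqref{eq:beta} have bounded $L(0)$, as in Lemma \ref{le:opt}. Extract a convergent subsequence and apply Lemma \ref{le:f}(a) and Fatou's lemma.
\end{proof}

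\subsection{Proof of Proposition \ref{pr:one}}
Let $E$ be the orthogonal complement of the spikes. Write $\bw=\sum_bm_b\bw_b^*+\bsi$ with $\bsi\in E$. Then $\bx_\mu\cdot\bw=y_\mu+\bz_\mu\cdot\bsi$, where the $y_\mu$ are i.i.d.\ copies of $Y=\Lambda m\cdot U+|m|\mathsf N$, independent of $\bZ|_E$. By Lemma \ref{le:gs}, the maximum of $H_{\by}(\bsi)$ over $|\bsi|^2=Q-|m|^2$ converges to the minimum of $\cP_Y$ on $\cC_{Q-|m|^2}$. If $|m|^2=Q$, it converges to $\E\eta(Y)$.

This limit is \eqref{eq:V} restricted to functions $L$ that are constant on $[0,|m|^2]$. The restriction does not change the infimum, because deleting the mass of $\nu$ on $[0,|m|^2)$ amounts to forcing $v=0$ there, which decreases $f_L$. Thus the limit is $V(Q,m)$, and \eqref{eq:V} has a minimizer that is constant on $[0,|m|^2]$.

The maximum is Lipschitz in $(|\bsi|,m)$ with constant $\|\bX\|/\sqrt n=O(1)$. Hence $V$ is continuous and the convergence is locally uniform. Also,
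\begin{equation}\label{eq:coer}
\ell_d^1(\bw)\le\|\bX\|\,|\bw|/\sqrt n-\eta''(0)|\bw|^2/2,
\end{equation}
so only a bounded set of $(Q,m)$ matters. It remains to show that $\ell_0>0$. Take $\bsi$ along the top right singular vector of $\bZ|_E$. The corresponding left singular vector has a uniformly distributed direction, so
\[
V(Q,0)-\rho(Q)\ge\E\eta\big((1+\alpha^{-1/2})\sqrt Q\,\mathsf N\big)-\rho(Q)=\tfrac12\eta''(0)\big[(1+\alpha^{-1/2})^2-1\big]Q+O(Q^2).
\]
This is positive for small $Q$. \qed

\section{Marginal stability}\label{app:marg}
\subsection{A functional inequality}
\begin{lemma}\label{le:key}
Let $u$ be odd and smooth, and bounded together with its derivatives. Suppose that it is positive, nondecreasing and concave on $(0,\infty)$. Let $\theta>0$, and let $\E$ denote expectation under the density proportional to $\exp(-x^2/2+\theta\int_0^xu)$. Then, for every $\kappa\ge1$,
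\[
\E\big[(u'')^2-2\theta(u')^3-(4\kappa-2)(u')^2+2\kappa^2u^2\big]>0 .
\]
\end{lemma}
\begin{proof}
Write $C=u'$, $D=u''$, $s=u/x$, $h=s-C$ and $\kappa=1+\tau$, and let $I$ be the integrand. The functions $s$ and $h$ are smooth and even, with $h=O(x^2)$ at the origin. They satisfy $s'=-h/x$ and $h'=-h/x-D$. Monotonicity and concavity give $C,h\ge0$, hence $h\le s$ and $hC\le s^2/4$.

Let $\mathcal SF:=F'-(x-\theta u)F$. Integration by parts gives $\E\,\mathcal SF=0$ for each of the following four functions $F$:
\begin{align*}
\mathcal S(xs^2)&=C^2-h^2-(1-\theta s)u^2,\\
\mathcal S(xs^3)&=C^3-3sh^2+h^3-(1-\theta s)su^2,\\
\mathcal S(h^2/x)&=-2hD/x-3h^2/x^2-(1-\theta s)h^2,\\
\mathcal S(uhC)&=-h^2C+uD(h-C)-(1-\theta s)xuhC .
\end{align*}
Take $F=(2+4\tau)xs^2+2\theta xs^3-2h^2/x-\frac32\theta uhC$. Collecting terms and using $(h-C)^2=s^2-4hC$, we obtain the pointwise identity
\begin{align*}
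I+\mathcal SF={}&\Big(D+\frac{2h}x-\frac34\theta u(h-C)\Big)^2+\frac32\theta xuhC+\frac34\theta^2u^2hC\\
&+\frac{2h^2}{x^2}-4\tau h^2-\theta h\Big(3s^2+\frac{hC}2\Big)+\Big(2\tau^2+4\tau\theta s+\frac{23}{16}\theta^2s^2\Big)u^2 .
\end{align*}
Both sides are even, and the first line on the right is nonnegative. For $x>0$, put $a=h/x$, $b=\tau u$ and $c=\theta su$, so that $a,b\ge0$ and $c>0$. Then $\tau h^2\le ab$ and $\theta hs^2=ac$. The second line is therefore at least
\[
2a^2-4ab-\frac{25}8ac+2b^2+4bc+\frac{23}{16}c^2=2\Big(a-b-\frac{25}{32}c\Big)^2+\frac78bc+\frac{111}{512}c^2>0 .
\]
Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{le:conc}
Let $Y=0$, and suppose that $\gamma\equiv\theta>0$ on $[0,q)$. At every $t\in(0,q)$ where $(t/\Gamma)'\le0$, we have $(t/\Gamma)''<0$.
\end{lemma}
\begin{proof}
On $[0,q)$ the function $e^{\theta f}$ solves the backward heat equation. Hence $X$ is a Doob transform of Brownian motion, and $X_t$ has density proportional to $\exp(-x^2/(2t)+\theta f(t,x))$. Let $\kappa=t\Gamma'/\Gamma$. Since $(t/\Gamma)'=(1-\kappa)/\Gamma$, we have $\kappa\ge1$. By Lemma \ref{le:f}, we may apply Lemma \ref{le:key} to $x\mapsto u(t,\sqrt tx)$ with parameter $\theta\sqrt t$. By \eqref{eq:Gamma}, this gives
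\[
0<t^2\Gamma''-(4\kappa-2)t\Gamma'+2\kappa^2\Gamma=t^2\Gamma''-2\kappa(\kappa-1)\Gamma=-t\,\Gamma^2\,(t/\Gamma)''.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:marg}}
Here $Y=0$, so $G(0)=0$.

\emph{Step 1: $L$ is not affine near the origin.} Suppose that $L$ is affine with slope $-\theta$ on a maximal interval $[0,q]$, $q>0$. By Lemma \ref{le:opt}, $G(q)=J(q)=0$.

If $\theta=0$, then $G''=\E D^2>0$ on $(0,q)$, because $u(t,\cdot)$ is bounded and not constant. So $G<0$ on $(0,q)$ and $J(0)<0$, which contradicts Lemma \ref{le:opt}.

If $\theta>0$, then $0\in\operatorname{supp}\rd\gamma$ and $J(0)=0$. For $0<t\le q$ we have $\int_0^tL^{-2}=t/(L(0)L(t))$. Therefore
\[
\Delta(t):=\frac t{\Gamma(t)}-\alpha L(0)L(t)
\]
has the sign opposite to that of $G(t)$. At a critical point of $\Delta$ we have $(t/\Gamma)'=-\alpha L(0)\theta<0$, so $\Delta''<0$ by Lemma \ref{le:conc}. Thus $\Delta$ has no local minimum in $(0,q)$. In particular, $G$ does not vanish identically there.

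Since $J\ge0$, $J'=-G$ and $J(0)=J(q)=0$, there are $0<t_1<t_2<q$ with $G(t_1)<0<G(t_2)$. Then $\Delta(t_1)>0>\Delta(t_2)$ and $\Delta(q)=0$. So $\Delta$ has a local minimum in $(t_1,q)$, a contradiction.

\emph{Step 2: the identity \eqref{eq:marg}.} By Step 1, $\operatorname{supp}\rd\gamma$ contains positive points $t_j\downarrow0$. Each is an interior minimum of $J$, so $G(t_j)=0$. Hence $0=G'(0)=C(0,0)^2-1/(\alpha L(0)^2)$, and $C\ge0$ gives \eqref{eq:marg}.

\emph{Step 3: the upper bound.} Use $L$ as a trial function in \eqref{eq:V}. By Lemma \ref{le:f}(c), $f_L(0,x)\le f_L(0,0)+C(0,0)x^2/2$. Thus
\[
V(Q,m)-V(Q,0)\le\frac12C(0,0)|\Lambda m|^2-\frac1{2\alpha}\int_0^{|m|^2}\frac{\rd t}{L(t)} .
\]
By Step 1, $L(t)<L(0)$ for $t>0$. Together with \eqref{eq:marg}, this gives \eqref{eq:exp}.

\emph{Step 4: the matching lower bound.} Let $L_m$ be a minimizer in \eqref{eq:V} that is constant on $[0,|m|^2]$. Then
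\begin{equation}\label{eq:low}
V(Q,m)-\cP_0(L_m)=\E f_{L_m}(0,\Lambda m\cdot U)-f_{L_m}(0,0)-\frac{|m|^2}{2\alpha L_m(0)} .
\end{equation}
As $m\to0$, the quantity $1/L_m(0)\le2\alpha V(Q,m)/(Q-|m|^2)$ stays bounded, so the right side tends to zero. Since $V$ is continuous, $L_m$ is a minimizing family for $\cP_0$. By Lemma \ref{le:opt}, $L_m\to L$. By Lemma \ref{le:f}(b), evenness and Taylor's formula, the right side of \eqref{eq:low} equals
\[
\frac12C(0,0)|\Lambda m|^2-\frac{|m|^2}{2\alpha L(0)}+o(|m|^2).
\]
We conclude using $\cP_0(L_m)\ge V(Q,0)$ and \eqref{eq:marg}. \qed

\section{Proof of Theorem \ref{th:chaos}}\label{app:chaos}
Let $L$ minimize $\cP_Y$. By Lemma \ref{le:gs}, $\max H_{\by}\to\cP_Y(L)$. Suppose that the theorem fails. We first find many near-maximizers, for independent fields, that share a common component. We then show that sharing a component has a strictly positive cost. We use throughout that $\|\bZ\|\le C_0\sqrt n$ with probability tending to one, for a constant $C_0$. On this event every $H_{\by}$ is $C_0$-Lipschitz.

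Let $\by^1,\by^2,\dots$ be independent copies of $\by$. For $\ba\in\R^d$ with $|\ba|^2=t\in(0,Q]$, define
\[
\Phi_K(\ba):=\max\frac1K\sum_{i=1}^KH_{\by^i}(\ba+\bsi^i).
\]
The maximum is over mutually orthogonal $\bsi^1,\dots,\bsi^K\in\ba^\perp$ with $|\bsi^i|^2=Q-t$.

\emph{Step 1: a common component.} Along a subsequence, there are $\delta>0$ and a $\bZ$-measurable unit vector $\boldsymbol e$ with $\mathbb P(\bw\cdot\boldsymbol e\ge\delta)\ge\delta$. Let $\bw^i=\bw(\bZ,\by^i)$. By conditional independence and Jensen's inequality, with probability at least $\delta^N$ we have $\bw^i\cdot\boldsymbol e\ge\delta$ for all $i\le N$.

Fix $K$ and $\epsilon'>0$, and divide $[-Q,Q]$ into intervals of length at most $\epsilon'$. For $N$ large, Ramsey's theorem gives $K$ of the $\bw^i$ whose pairwise inner products lie in one interval. There are finitely many choices of indices and of the interval. By exchangeability, there is a deterministic $t_K\le Q$ such that, with probability bounded below along a subsequence,
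\[
\bw^i\cdot\boldsymbol e\ge\delta,\qquad|\bw^i\cdot\bw^j-t_K|\le\epsilon'\qquad(i\ne j\le K).
\]
The mean of these vectors has norm at least $\delta$, so $t_K\ge\delta^2-2Q/K-\epsilon'$. Take $K$ large and $\epsilon'$ small in terms of $K$. By continuity of the matrix square root, moving each $\bw^i$ by at most $1/K$ makes their Gram matrix exactly $(Q-t_K)I+t_K\mathbf 1\mathbf 1^\top$. Vectors with this Gram matrix have the form $\ba+\bsi^i$ above, with $|\ba|^2=t_K$.

Let $t\in[\delta^2,Q]$ be a limit point of $(t_K)$, and rescale $\ba$ and the $\bsi^i$. For each $\epsilon>0$, we obtain arbitrarily large $K$ such that
\begin{equation}\label{eq:s1}
\limsup_{d\to\infty}\mathbb P\Big(\max_{|\ba|^2=t}\Phi_K(\ba)\ge\cP_Y(L)-\epsilon\Big)>0 .
\end{equation}

\emph{Step 2: an upper bound on $\Phi_K$.} Let $c=L(t)$, $\bar f(s,x):=\E f_L(s,x+Y)$ and
\[
\psi(g):=\min_{|b|\le1}\big\{\bar f(t,g-cb)+cb^2/2\big\}.
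\]
The function $\psi$ is convex and $1$-Lipschitz, and $\psi^{[c]}\le\bar f(t,\cdot)$. If $c>0$, the minimizer $b(g)$ is unique and continuous. If $c=0$, we take $b(g)=0$.

Fix $\ba$ and condition on $\bg=\bZ\ba$. Since the $\bsi^i$ are orthogonal, $\Phi_K(\ba)$ is $\sqrt{Q/(Kn)}$-Lipschitz in $\bZ|_{\ba^\perp}$ for the Frobenius norm. It is also $1/(Kn)$-Lipschitz in each of the $Kn$ variables $y^i_\mu$. Gaussian concentration and the bounded differences inequality give
\[
\mathbb P\big(|\Phi_K(\ba)-\E[\Phi_K(\ba)\mid\bg]|>\epsilon\big)\le4e^{-c_0Kn\epsilon^2},
\]
with $c_0>0$ independent of $K$ and $\ba$. For $\epsilon=K^{-1/3}$ and $K$ large, this allows a union bound over an $\epsilon$-net of $\{|\ba|^2=t\}$, which has $e^{O(d\log K)}$ points. Rotating the whole configuration shows that $\Phi_K$ is Lipschitz on this sphere, uniformly in $K$. So it suffices to bound the conditional mean.

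Since $|K^{-1}\sum_i\bsi^i|\le\sqrt{Q/K}$, subtracting $\frac1{Kn}\sum_{i,\mu}b(g_\mu)\bz_\mu\cdot\bsi^i$ from the objective costs $O(K^{-1/2})$. After this subtraction we drop the mutual orthogonality. This gives
\[
\E[\Phi_K(\ba)\mid\bg]\le\E\Big[\max_{\bsi\perp\ba,\ |\bsi|^2=Q-t}\frac1n\sum_\mu\big[\eta(g_\mu+y_\mu+\bz_\mu\cdot\bsi)-b(g_\mu)\bz_\mu\cdot\bsi\big]\,\Big|\,\bg\Big]+O(K^{-1/2}).
\]
By Lemma \ref{le:gs} with the trial function $L(t+\cdot)$, the expectation on the right is at most
\[
\frac1n\sum_\mu\psi(g_\mu)+\frac1{2\alpha}\int_t^Q\frac{\rd s}{L(s)}+o(1).
\]
The error is uniform over $|\bg|^2\le C_0^2Qn$, because the corresponding empirical laws form a $W_1$-precompact set. When $t=Q$, the same bound follows directly from $\eta(x)\le\eta^{[c]}(x-cb)+cb^2/2$.

We now maximize over $\ba$. Apply Lemma \ref{le:gs} again, with $\phi=\psi$ and the trial function $(L+\epsilon)|_{[0,t]}\in\cC_t$, for any $\epsilon\ge0$. Its atom at $t$ produces the terminal payoff $\psi^{[c+\epsilon]}\le\bar f(t,\cdot)^{[\epsilon]}$. Comparing with \eqref{eq:s1} and letting $K\to\infty$, we find
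\begin{equation}\label{eq:s2}
\bar f(0,0)+\frac1{2\alpha}\int_0^t\frac{\rd s}{L}\le\sup_{|v|\le1}\E\Big[\bar f(t,\cdot)^{[\epsilon]}(X_t^v)-\frac12\int_0^t\gamma v^2\rd s\Big]+\frac1{2\alpha}\int_0^t\frac{\rd s}{L+\epsilon},
\end{equation}
where $X^v_s:=B_s+\int_0^s\gamma v$.

\emph{Step 3: \eqref{eq:s2} is impossible.} Suppose first that $\gamma\not\equiv0$ on $[0,t)$, and take $\epsilon=0$. By \eqref{eq:pde} and It\^o's formula, the expectation in \eqref{eq:s2} equals
\[
\bar f(0,0)-\frac12\int_0^t\gamma(s)\,\E\big(u(s,X_s^v+Y)-v_s\big)^2\rd s,
\]
with $Y$ independent of $(B,v)$. The function $(s,x)\mapsto\operatorname{Var}u(s,x+Y)$ is continuous and positive on $[0,Q)\times\R$, because $Y$ has full support and $u(s,\cdot)$ is not constant. Since $|X_s^v-B_s|\le L(0)$, the integral is bounded below by a positive constant independent of $v$. This contradicts \eqref{eq:s2}.

Suppose now that $\gamma\equiv0$ on $[0,t)$. Then \eqref{eq:s2} is an equality at $\epsilon=0$, and its right derivative there gives
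\begin{equation}\label{eq:s3}
\E\,\partial_x\bar f(t,B_t)^2\ge\frac t{\alpha L(0)^2}.
\end{equation}
Let $[0,q]\supseteq[0,t]$ be the maximal interval on which $L$ is constant. On it, $G$ is strictly convex by \eqref{eq:Gamma}. By Lemma \ref{le:opt}, $G(q)=0$ and $\int_s^qG\ge0$ for all $s<q$. If $G'(s)\ge0$ for some $s<q$, then $G<0$ on $[s,q)$, which is impossible. Hence $\Gamma'<1/(\alpha L(0)^2)$ on $[0,q)$.

The martingale $\partial_x\bar f(s,B_s)$ starts at zero, because $Y$ is symmetric. By the It\^o isometry and Jensen's inequality,
\[
\E\,\partial_x\bar f(t,B_t)^2=\int_0^t\E\,\partial_x^2\bar f(s,B_s)^2\,\rd s\le\int_0^t\Gamma'(s)\,\rd s<\frac t{\alpha L(0)^2}.
\]
This contradicts \eqref{eq:s3}. \qed

\section{From one hidden unit to several}\label{app:main}
By \eqref{eq:dec} and \eqref{eq:coer}, with probability tending to one all $\bW$ with $\ell_d(\bW)\ge-1$ lie in a fixed bounded set. Since $\max\ell_d\ge\ell_d(0)=0$, we may work in this set. Let $Q_0$ attain the maximum defining $\ell_0$. Since $\ell_0>0$, we have $Q_0>0$.

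\subsection{Proof of Theorem \ref{th:bbp}}
We first show that
\begin{equation}\label{eq:sand}
\ell_*+(k-1)\ell_0-o(1)\le\max\ell_d\le k\ell_*+o(1).
\end{equation}
The upper bound follows from \eqref{eq:dec} and Proposition \ref{pr:one}. For the lower bound, let $\bw_1$ maximize $\ell^1_d$. Draw auxiliary independent vectors $\by^2,\dots,\by^k\sim\mathcal N(0,\tau^2I_n)$. For $a\ge2$, let $\bw_a$ maximize $H_{\by^a}$ on the sphere of squared radius $Q_0$ in $E$. Since $\eta$ is $1$-Lipschitz, $\ell_d^1(\bw_a)\ge\ell_0-2\tau-o(1)$.

Given $E$ and $\bZ|_E$, the vectors $\bw_1,\dots,\bw_k$ are independent. Theorem \ref{th:chaos}, applied in $E$, shows that their pairwise inner products tend to zero. The penalty in \eqref{eq:dec} therefore tends to zero, and letting $\tau\downarrow0$ gives \eqref{eq:sand}.

(i) If $\alpha\lambda_{\max}^4\le1$, then \eqref{eq:exp} gives $V(Q,m)<V(Q,0)$ for all $m\ne0$. Thus $\ell_*=\ell_0$, every maximizer of $V-\rho$ has $m=0$, and \eqref{eq:sand} gives $\max\ell_d\to k\ell_0$. By \eqref{eq:dec}, each unit of a near-maximizer satisfies $\ell^1_d(\hat\bw_a)\to\ell_0$. Proposition \ref{pr:one} and compactness give $m(\hat\bw_a)\to0$.

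(ii) If $\alpha\lambda_{\max}^4>1$, Theorem \ref{th:marg} gives $V(Q_0,\epsilon e_1)>V(Q_0,0)$ for small $\epsilon>0$. So $g:=\ell_*-\ell_0>0$, and $\max\ell_d\ge k\ell_0+g-o(1)$ by \eqref{eq:sand}. By \eqref{eq:dec}, Proposition \ref{pr:one} and the continuity of $V$, for small $\delta$ every $\bW$ with $\max_a|m(\bw_a)|\le\delta$ has $\ell_d(\bW)\le k\ell_0+g/2+o(1)$. The claim follows by taking $\delta<g/4$ small enough. \qed

\begin{proof}[Proof of Remark \ref{rem:vis}]
We have $\log\int e^{vx}\rd P_v(v)=x^2/2+O(|x|^3)$. So the exact log-likelihood per sample is $\ell_d+O(d^{-1/4})$, uniformly on the delocalized set. It remains to check that this set contains a maximizer of $\ell_d$. Given the spikes, the law of $\bX$ is invariant under rotations of $E$. Apply an independent uniform rotation of $E$, select a maximizer, and rotate back. The component of each unit in $E$ then has a uniformly distributed direction. Since $P_w$ is bounded, all entries of this maximizer are $O(\sqrt{\log d/d})$ with probability tending to one.
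\end{proof}

\subsection{Proof of Theorem \ref{th:diag}}
Fix $(Q,m)$ with $m\ne0$. Let $L$ be a minimizer in \eqref{eq:V} for $(Q,|m|e_1)$ that is constant on $[0,|m|^2]$, and let $F=f_L(0,\cdot)$. Then $F$ is the Gaussian convolution of a Lipschitz function, so it is real analytic. By Lemma \ref{le:f}(c), $F'(x)/x$ is positive and nonincreasing on $(0,\infty)$, and it tends to zero at infinity. By analyticity it is strictly decreasing. So $z\mapsto F(\sqrt z)$ is strictly increasing and strictly concave, and
\[
\E F(\Lambda m\cdot U)\le F(|\Lambda m|)\le F(\lambda_1|m|)=\E F(\lambda_1|m|U_1).
\]
Equality requires that $|\Lambda m\cdot U|$ be constant and $|\Lambda m|=\lambda_1|m|$. This means that $m=\pm|m|e_b$ with $\lambda_b=\lambda_1$. Using $L$ as a trial function for $(Q,m)$, we obtain $V(Q,m)<V(Q,|m|e_1)$ for all other $m$.

The maximizers of $V-\rho$ therefore form exactly the set in (iii), and $\ell_*$ is the single-spike value. The set $\mathcal M$ is compact by \eqref{eq:coer} and continuity. Since $\ell_*>\ell_0$, we have $m_*>0$ on it.

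Let $(Q_*,m_*)\in\mathcal M$. For $a\le k$, put $y_\mu^a=m_*(\lambda_1U^*_{\mu a}+\bz_\mu\cdot\bw_a^*)$. Let $\bsi_a$ maximize $H_{\by^a}$ on the sphere of squared radius $Q_*-m_*^2$ in $E$, and set $\hat\bw_a=m_*\bw_a^*+\bsi_a$. By the proof of Proposition \ref{pr:one}, $\ell_d^1(\hat\bw_a)\to\ell_*$.

The fields $\by^1,\dots,\by^k$ are independent of each other and of $\bZ|_E$, and they satisfy the hypothesis of Theorem \ref{th:chaos}. Hence $\hat\bw_a\cdot\hat\bw_{a'}=\bsi_a\cdot\bsi_{a'}\to0$ for $a\ne a'$. By \eqref{eq:dec}, $\ell_d(\hat\bW)\to k\ell_*$. With \eqref{eq:sand}, this proves (i) and (ii).

Finally, for any near-maximizer, \eqref{eq:dec} and (i) force the penalty to tend to zero and each $\ell^1_d(\hat\bw_a)$ to tend to $\ell_*$. The first fact gives asymptotic orthogonality. The second, with Proposition \ref{pr:one} and compactness, gives the rest of (iii). \qed

\end{document}
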